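# TAIL CONDITIONS AND OPTIMAL RATES FOR DECONVOLVING A JOINT DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random vector $X\in\mathbb R^d$, $d\ge2$, with a Hölder density is observed with an additive error whose coordinates are i.i.d. with a known density. We study estimation of the joint distribution function of $X$ at a point. On the line, Fan (1991) used a tail condition for this problem, and later work removed it. We show that for $d\ge2$ some tail condition is indispensable: without one, the minimax risk is $1/2$ for every sample size. For polynomial tails and ordinary smooth errors satisfying derivative conditions (gamma and double exponential errors, for example), we determine the optimal rate for all values of the parameters, logarithmic factors included. We also find it for supersmooth errors with a moment of positive order, under any tail bound that decays at most polynomially. With heavy enough tails the distribution function is harder to estimate than the density. With light tails and ordinary smooth errors of order $\beta>1/2$, the optimal rate is faster than $n^{-1/(2\beta+1)}$ in every dimension, and no integrated product-kernel estimator with nonrandom bandwidths attains it.

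*Key words and phrases.* Deconvolution, multivariate distribution function, minimax lower bound, tail condition, hyperbolic cross.

## 1. Introduction

Consider $n$ independent copies of
$$Y=X+\varepsilon\in\mathbb R^d,\qquad d\ge2,\tag{1.1}$$
where $X$ has an unknown density $f$ and distribution function (cdf) $F$. The error $\varepsilon$ is independent of $X$, and its coordinates are i.i.d. with a known density $g$ and characteristic function $\phi$. The quantity to be estimated is $F(x_0)$. We put the origin at $x_0$.

Let $k=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. Denote by $\mathcal C_{k,B}$ the set of densities whose partial derivatives of order $m$ are $\alpha$-Hölder with constant $B>0$. Let $\tau$ be a positive, continuous, nonincreasing function on $[1,\infty)$ that tends to zero, and let $D>0$. Put
$$\mathcal F(\tau)=\Big\{f\in\mathcal C_{k,B}:\ P\big(\min_iX_i<-R\big)\le D\tau(R)\text{ for all }R\ge1\Big\},\tag{1.2}$$
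and write $\mathcal F_p$ when $\tau(R)=R^{-p}$, $0<p<\infty$. The minimax risk over a class $\mathcal F$ is
$$\mathcal R_n(\mathcal F)=\inf_{\hat F}\sup_{f\in\mathcal F}\big\{E_f(\hat F-F(0))^2\big\}^{1/2}.$$

For $d=1$, the optimal rates for the density are due to Carroll and Hall (1988) and Fan (1991). Fan also estimated the cdf, by integrating the deconvolution kernel estimator. He left two matters open. His upper bound for supersmooth errors needed a logarithmic bound on the lower tail of $X$, which a referee considered uncheckable (his Remark 2). For ordinary smooth errors his upper and lower bounds did not meet (his Remark 3).

After further work under moment conditions by Hall and Lahiri (2008), both matters were settled on the line. Dattner, Goldenshluger and Juditsky (2011) obtained optimal rates over Sobolev classes with no tail condition; see Dattner and Reiser (2013) for supersmooth errors. Dattner, Reiß and Trabs (2016) showed that the integrated kernel estimator is optimal over Hölder classes, again with no tail condition. So for $d=1$ the tails are irrelevant, the cdf is easier than the density, and integrating the kernel estimator is enough. We show that all three conclusions fail for $d\ge2$.

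We use the following versions of Fan's two types of errors.

- **(S)** *Supersmooth of order $\beta>0$.* The function $\phi$ has no zeros, $e^{-C|t|^\beta}\le|\phi(t)|\le e^{-c|t|^\beta}$ for large $|t|$, and $E|\varepsilon_1|^q<\infty$ for some $q>0$.
- **(G)** *Ordinary smooth of order $\beta>0$.* For all $t$, all $x\neq0$ and all $j\ge0$,
$$|\phi(t)|\ge c(1+|t|)^{-\beta},\qquad|\phi^{(j)}(t)|\le C_j(1+|t|)^{-\beta-j},\qquad g(x)\le C|x|^{-(1-\beta)_+}.$$

Normal and Cauchy errors satisfy (S). Gamma errors with shape $\beta$ and double exponential errors ($\beta=2$) satisfy (G).

To state the main result, let $\bar\beta=\max(\beta,2\beta-1)$ and
$$\theta=\min\Big\{\frac12,\ \frac{k+d}{2k+d+2d\beta}\Big\},\qquad\frac1{\rho_r}=1+\frac{\bar\beta\,r\,(p+d-r)}{p\,(k+r)},\qquad\rho=\min_{1\le r\le d-1}\rho_r.\tag{1.3}$$
We prove that under (G), for all $d\ge2$ and all $k,\beta,p>0$,
$$\mathcal R_n(\mathcal F_p)\asymp\delta_n=\begin{cases}n^{-1/2}(\log n)^{d/2},&\beta=\frac12,\ \rho\ge\frac12,\\ n^{-1/2}(\log n)^{1/2},&\beta<\frac12,\ \rho=\frac12,\\ n^{-\min(\theta,\rho)},&\text{otherwise.}\end{cases}\tag{1.4}$$
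The exponent $\theta$ comes from the vertex of the orthant $(-\infty,0]^d$. The exponent $\rho_r$ comes from the distant parts of its faces of codimension $r$, and has no counterpart on the line.

Multivariate *density* deconvolution is well understood; see Masry (1991) and Comte and Lacour (2013). Rates that depend on tails are known for density estimation under integral losses [Goldenshluger and Lepski (2014)] and for deconvolution when $\phi$ has zeros [Belomestny and Goldenshluger (2021)]. Here the loss is pointwise and $\phi$ has no zeros. We know of no published minimax rates for a joint cdf under ordinary smooth errors, nor of any that depend on the tails of $X$.

Section 2 constructs the estimators. Section 3 explains and states the lower bounds, and Section 4 collects some remarks. All proofs are in Section 5. Constants implied by $\lesssim$ and $\asymp$ may depend on the class and on the error law, but not on $n$ or $f$. Statements about rates refer to large $n$.

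## 2. Estimators

Write $\hat u(t)=\int e^{-itx}u(x)\,dx$ and
$$\mathcal M_\sigma u(y)=\frac1{2\pi}\int e^{ity}\sigma(t)\hat u(t)\,dt.$$
Then $E\,\mathcal M_{1/\phi}u(x+\varepsilon_1)=u(x)$. We write $P_n$ for the average over the sample.

Assume (G). Fix integers $A\ge\beta+2$ and $L\ge A+\beta+m+1$. Take a smooth function $K$ supported in $[-1,-\frac12]$ with $\int K=1$ and $\int x^jK=0$ for $1\le j\le L$. Define
$$S(x)=\int_x^\infty K,\qquad\omega(x)=S(x)-S(x/2),\qquad\psi_a=\mathcal M_{1/\phi}[\omega(\cdot/a)].$$
The function $\omega$ is supported in $[-2,-\frac12]$, and its moments of order less than $L$ vanish. Scales $a$ and $R$ in this construction are integer powers of 2. By telescoping, $\sum_a\omega(x/a)=1\{x<0\}$, with at most three nonzero terms at each $x$. Hence
$$F(0)=\sum_{a=(a_1,\dots,a_d)}c_a,\qquad c_a=E\prod_{i=1}^d\omega(X_i/a_i).\tag{2.1}$$
The statistic $\hat c_a=P_n\prod_i\psi_{a_i}(Y_i)$ is unbiased for $c_a$. Our estimator $\hat F_n$ is the sum of the $\hat c_a$ over a set of retained indices.

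For an index $a$, let $I=\{i:a_i<1\}$, $r=|I|$ and $R=\max(1,a_1,\dots,a_d)$. The indices with given $I$ and $R$ form the *cell* $(I,R)$. A cell describes a face of codimension $r$ at a distance of order $R$ from the vertex.

*Case A: $\beta>\frac12$ or $\rho<\frac12$.* If $\beta>\frac12$, put $\gamma=2\beta-1$. Otherwise take $\gamma\in(0,\beta)$ so small that $(k+d)/(2k+2d+d\gamma)>\rho$. Retain all indices with $r=0$. In a cell with $r\ge1$, put $T=R^{-p}$ and
$$w=(T/R^{d-r})^{1/(k+r)},\qquad N=nTw^{r\bar\beta},\qquad h=wN^{-1/(2k+2r+r\gamma)}.\tag{2.2}$$
Discard the cell if $N<1$. Otherwise retain those of its indices for which
$$\Big(\prod_{i\in I}a_i\Big)^2\Big(\min_{i\in I}a_i\Big)^k\ge h^{2r+k}.\tag{2.3}$$
This set is a hyperbolic cross with shortened arms. Shortening the arms to avoid logarithmic losses is an idea from sparse-grid approximation; see Griebel and Knapek (2000).

*Case B: $\beta\le\frac12$ and $\rho\ge\frac12$.* Take powers of two $M\asymp n^{1/p}$ and $h\asymp1/(nM^d)$. Retain the indices in $[h,M]^d$.

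**THEOREM 1.** *Under* (G), $\ \sup_{f\in\mathcal F_p}E_f(\hat F_n-F(0))^2\lesssim\delta_n^2$.

When $\beta>\frac12$, the number $T$ in (2.2) can be estimated from the data at no cost in rate.

**THEOREM 2.** *Assume* (G) *with $\beta>\frac12$. There is an estimator, depending only on $d$, $k$ and the error law, that satisfies the bound of Theorem 1 for every $p$, $B$ and $D$.*

For supersmooth errors Fan's estimator suffices. Let $\hat K_0$ be smooth, real, even, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Put $\kappa_h=\mathcal M_{1/\phi}[h^{-1}K_0(\cdot/h)]$. The integral over the orthant of the density estimator $P_n\prod_i\kappa_h(Y_i-x_i)$ is
$$\tilde F_n=P_n\prod_{i=1}^d\int_{Y_i}^\infty\kappa_h.\tag{2.4}$$
Let $R_n$ be the solution of
$$R^{d-1}(\log n)^{-(k+1)/\beta}=\tau(R).\tag{2.5}$$

**THEOREM 3.** *Assume* (S), *and let $h=C_0(\log n)^{-1/\beta}$ with $C_0$ large enough. Then*
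$$\sup_{f\in\mathcal F(\tau)}E_f(\tilde F_n-F(0))^2\lesssim\tau(R_n)^2.$$

**EXAMPLE.** For $d=2$ and $k=2$, these theorems and those of Section 3 give the following optimal rates over $\mathcal F_p$.

| Error distribution | Optimal rate for $F(0)$ |
|---|---|
| Normal | $(\log n)^{-3p/(2p+2)}$ |
| Cauchy | $(\log n)^{-3p/(p+1)}$ |
| Double exponential | $n^{-\min\{2/7,\ p/(2p+1)\}}$ |
| Exponential | $n^{-\min\{2/5,\ 3p/(4p+1)\}}$ |

The tails matter more in higher dimensions. Take $d=10$, $k=2$ and double exponential errors. The rate is $n^{-2/9}$ if and only if $p\ge8$. For $p=2$ it is $n^{-10/91}$, and the hardest faces have codimension 3.

## 3. Lower bounds

We first explain informally where $\rho_r$ comes from. The tail condition allows a mass $T=R^{-p}$ at distance $R$. Spread this mass over a length $R$ in each of the $d-r$ directions along a face, and over a width $w$ in each of the $r$ directions across it. Its density is then $Tw^{-r}R^{-(d-r)}$. The Hölder condition requires this to be at most of order $w^k$, which gives the $w$ of (2.2).

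Now rearrange the mass within the width $w$. This changes $F(0)$ by an amount of order $T$. If the rearrangement oscillates in all $r$ transverse directions, the $\chi^2$-distance between the two laws of $Y$ can be made as small as $Tw^{r\bar\beta}=T^{1/\rho_r}$. So the change cannot be detected when $T=n^{-\rho_r}$.

The two forms of $\bar\beta$ reflect two ways of hiding the rearrangement. For $\beta<1$ the error density has a spike, and a background of the same width $w$ hides it best. For $\beta\ge1$ a background of width one suffices.

**THEOREM 4.** *Under* (G), $\ \mathcal R_n(\mathcal F_p)\gtrsim\delta_n$.

**THEOREM 5.** *Assume* (S), *and suppose that $\tau(R)\gtrsim R^{-A_0}$ for some $A_0>0$. Then $\mathcal R_n(\mathcal F(\tau))\gtrsim\tau(R_n)$.*

Without a tail condition, no estimator has a smaller maximal risk than the constant $\frac12$.

**THEOREM 6.** *For every error density $g$ and all $d\ge2$, $k$, $B$ and $n$, we have $\mathcal R_n(\mathcal C_{k,B})=\frac12$.*

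Call an estimator a *product estimator* if it has the form $P_n\prod_i\xi_i(Y_i)$ with nonrandom real functions $\xi_i$, which may depend on $n$. This covers the integral of a product-kernel deconvolution estimator for any nonrandom choice of kernels, bandwidths and lower limits of integration.

**THEOREM 7.** *Assume* (G) *with $\beta>\frac12$. Every product estimator $\hat F$ satisfies*
$$\sup_{f\in\mathcal F_p}\big\{E_f(\hat F-F(0))^2\big\}^{1/2}\gtrsim n^{-(k+1)/\{2k+2+d(2\beta-1)\}}.\tag{3.1}$$
*The bound holds already over the compactly supported densities in $\mathcal F_p$.*

## 4. Discussion

**REMARK 1.** Fan's tail condition corresponds to $\tau(R)=(1+\log R)^{-s}$ with a particular $s>0$. On the line he obtained the rate $(\log n)^{-(k+1)/\beta}$ under it. By Theorems 3 and 5, for $d\ge2$ the optimal rate under the same condition is $(\log\log n)^{-s}$. For $\tau(R)=R^{-p}$ it is $(\log n)^{-(k+1)p/\{\beta(p+d-1)\}}$. The objection that the condition cannot be checked does not affect the choice of estimator, since neither (2.4) nor the estimator of Theorem 2 uses it.

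**REMARK 2.** The product-kernel estimator of $f(0)$ needs no tail condition. Its bias is $O(h^k)$. Its variance is $O(n^{-1}h^{-d(2\beta+1)})$ under (G) and at most $n^{-1}\exp(Ch^{-\beta})$ under (S). Its rates are therefore $n^{-k/(2k+d+2d\beta)}$ and $(\log n)^{-k/\beta}$. So the cdf is strictly harder than the density under (S) whenever $p<k(d-1)$. The same is true under (G) whenever $\rho<k/(2k+d+2d\beta)$, which holds for all small $p$.

**REMARK 3.** For $\beta>\frac12$ and $p$ large, the optimal exponent is $\theta$, and
$$\frac1\theta=2+(2\beta-1)\frac d{k+d}<2\beta+1.$$
Thus $\theta$ stays bounded away from zero as $d$ grows. The exponent in (3.1) is strictly smaller than $\theta$ for every $d\ge2$, and it tends to zero as $d$ grows.

**REMARK 4.** By (1.4), under (G) the rate $n^{-1/2}$ is attainable over $\mathcal F_p$ if and only if
$$\beta<\frac12\qquad\text{and}\qquad p>\max_{1\le r\le d-1}\frac{\beta r(d-r)}{k+(1-\beta)r}.$$

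**REMARK 5.** We have not treated errors with dependent coordinates or with coordinates of different orders. Nor have we treated adaptation to $k$ under (G), or adaptation to $p$ when $\beta\le\frac12$.

## 5. Proofs

The upper bounds under (G) rest on three lemmas. Fourier multiplier estimates of the first kind were used for the univariate cdf by Söhl and Trabs (2012) and Dattner, Reiß and Trabs (2016).

**LEMMA 5.1.** *Let $s=\pm\beta$ and $|\sigma^{(j)}(t)|\le C_j(1+|t|)^{s-j}$ for all $j$. Let $u$ be smooth and compactly supported, with vanishing moments of order less than $L$. Then $u_a=\mathcal M_\sigma[u(\cdot/a)]$ satisfies*
$$|u_a(y)|\lesssim\min(a,1)^{-s}(1+|y|/a)^{-A}.$$
*If $a\ge1$ and $y$ is at distance at least $a/4$ from the support of $u(\cdot/a)$, then $|u_a(y)|\le C_j'a^{-j}$ for every $j$.*

**PROOF.** We have $u_a(y)=(2\pi)^{-1}\int e^{ity/a}\hat u(t)\sigma(t/a)\,dt$. The $j$th derivative of $\sigma(t/a)$ is $O(a^{-s}(a+|t|)^{s-j})$. For $a\ge1$ this is $O((1+|t|)^\beta)$. For $a\le1$ it is $a^{-s}O(|t|^{-\beta-j}+(1+|t|)^\beta)$.

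The function $\hat u$ is a Schwartz function with a zero of order $L\ge A+\beta$ at the origin. So $\hat u(t)\sigma(t/a)$ and its first $A$ derivatives have $L_1$-norms $O(\min(a,1)^{-s})$. Integration by parts gives the first bound.

For the second, write $u_a=\kappa*u(\cdot/a)$, where the tempered distribution $\kappa$ has Fourier transform $\sigma$. For $j>\beta+1$ the derivative $\sigma^{(j)}$ is integrable, so $x^j\kappa$ is a bounded function. Hence $|u_a(y)|\lesssim a^{1-j}$. $\square$

Under (G) the lemma applies to $\sigma=1/\phi$ with $s=\beta$. It also applies to $\sigma(t)=\phi(-t)$ with $s=-\beta$, in which case $\mathcal M_\sigma u=u*g$.

For a vector $b=(b_1,\dots,b_r)$ of powers of 2, write
$$|b|=\prod_ib_i,\qquad b_*=\min_ib_i,\qquad\eta(b)=|b|^{1/r}/b_*\ge1.$$
Each $b_i$ lies between $|b|^{1/r}\eta^{-1}$ and $|b|^{1/r}\eta^{r-1}$. Therefore, for each value $v$,
$$\#\{b:|b|=v,\ 2^j\le\eta(b)<2^{j+1}\}\lesssim(1+j)^r.\tag{5.1}$$

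**LEMMA 5.2.** *Let $\mathcal A_h=\{b:|b|^2b_*^k\ge h^{2r+k}\}$ and $\gamma>0$. Then*
$$\sum_{b\notin\mathcal A_h}|b|\,b_*^k\lesssim h^{k+r},\qquad\sum_{b\in\mathcal A_h}|b|^{-\gamma/2}\lesssim h^{-r\gamma/2}.$$

**PROOF.** Put $\lambda=k/(2r+k)$. Then $b\in\mathcal A_h$ if and only if $|b|\ge h^r\eta^{r\lambda}$. Also $|b|b_*^k=|b|^{(k+r)/r}\eta^{-k}$. Fix $j$ as in (5.1) and sum the geometric series in $|b|$. The two sums receive at most constant multiples of
$$(1+j)^rh^{k+r}2^{-j\{k-(k+r)\lambda\}}\qquad\text{and}\qquad(1+j)^rh^{-r\gamma/2}2^{-jr\lambda\gamma/2}.$$
Both are summable in $j$, because $(k+r)\lambda<k$. $\square$

By Taylor's formula, every $f\in\mathcal C_{k,B}$ satisfies, for each coordinate vector $e_i$ and each $u>0$,
$$\Big|f(x)-\int f(x+use_i)K(s)\,ds\Big|\lesssim u^k.\tag{5.2}$$
Applying this with $u=1$ in all coordinates in turn shows that $f\lesssim1$. The next lemma limits how much mass can gather near a face.

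**LEMMA 5.3.** *Let $f\in\mathcal C_{k,B}$, $|I|=r\ge1$ and $0\le\nu<1$. Let $W\ge0$ be a function on $\mathbb R^{d-r}$ (a constant if $r=d$) with $\int W\lesssim V$ and $EW(X_{I^c})\lesssim T$. Then, with $w=(T/V)^{1/(k+r)}$,*
$$E\Big[W(X_{I^c})\prod_{i\in I}|X_i|^{-\nu}\Big]\lesssim Tw^{-r\nu}.$$

**PROOF.** We may assume $\nu>0$. List the coordinates in $I$ first, and define on $\mathbb R^r$
$$\tilde f(x)=T^{-1}w^r\int f(wx,z)W(z)\,dz.$$
Then $\int\tilde f\lesssim1$, and $\tilde f$ satisfies (5.2) because $Vw^{k+r}=T$. Hence $\tilde f\lesssim1$. We must show that $\int\tilde f\prod|x_i|^{-\nu}\lesssim1$. This integral is at most a constant times $\sum_b|b|^{-\nu}\mu(b)$, where $\mu(b)$ is the integral of $\tilde f$ over $\prod[-b_i,b_i]$.

Clearly $\mu(b)\lesssim\min(1,|b|)$. Using (5.2) along the shortest side gives $\mu(b)\lesssim b_*/u+u^k|b|$. The choice $u=(b_*/|b|)^{1/(k+1)}$ yields
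$$\mu(b)\lesssim|b|^{c_0}\eta(b)^{-k/(k+1)},\qquad c_0=\frac{k/r+1}{k+1}.$$
Take a geometric mean of the two bounds, with a small weight on the second. Since $0<\nu<1$, we get for some $c>0$
$$|b|^{-\nu}\mu(b)\lesssim\min(|b|,|b|^{-1})^c\,\eta(b)^{-c}.$$
This is summable by (5.1). $\square$

**PROOF OF THEOREM 1.** *Step 1: the coordinates along the face.* For a cell $(I,R)$ with $r<d$, define on $\mathbb R^{d-r}$
$$\Phi_R(z)=\sum\prod_{i\notin I}\omega(z_i/a_i),\qquad\tilde\Phi_R(z)=\sum\prod_{i\notin I}\psi_{a_i}(z_i).$$
Both sums run over $(a_i)_{i\notin I}$ with $a_i\ge1$ and $\max a_i=R$. For $r=d$ we have $R=1$, and we put $\Phi_1=\tilde\Phi_1=1$. Let $W_R(z)=E|\tilde\Phi_R(z+\varepsilon_{I^c})|$.

Use the first bound of Lemma 5.1 for $a\le4|y|$ and the second for $a>4|y|$. This gives $\sum_{a\ge1}|\psi_a(y)|\lesssim1$. Also $\int|\psi_a|\lesssim a$ for $a\ge1$. Therefore
$$\sum_R|\tilde\Phi_R|\lesssim1,\qquad\int|\Phi_R|+\int W_R\lesssim R^{d-r}.\tag{5.3}$$
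For $r<d$ and any fixed $j$, we also have
$$|\tilde\Phi_R(z)|\lesssim\sum_i|\psi_R(z_i)|\lesssim1\{\min_iz_i\le-R/4\}+R^{-j}.$$

Let $F_{I,R}$ be the sum of the $c_a$ over the cell, and let $\pi_R=P(\min_iY_i\le-R/4)$. For $r<d$, $|F_{I,R}|\lesssim P(\min_iX_i\le-R/2)$. The errors have all moments, since $\phi$ is smooth. Hence, for every cell and any fixed $j$,
$$|F_{I,R}|+EW_R(X_{I^c})\lesssim\pi_R+R^{-j},\qquad\pi_R\lesssim R^{-p}.\tag{5.4}$$
By (5.3), the indices with $r=0$ together contribute an unbiased average of a bounded function. Their error is $O(n^{-1/2})$.

*Step 2: the coordinates across the face.* For $0\le s<1$, the mean of $|\cdot|^{-s}$ over any interval centred at $x$ is $O(|x|^{-s})$. So for every even $\kappa\ge0$ that is nonincreasing on $(0,\infty)$,
$$(\kappa*|\cdot|^{-s})(x)\lesssim\|\kappa\|_1|x|^{-s}.\tag{5.5}$$
For $\kappa(y)=a^{-1}(1+|y|/a)^{-2}$ the left side is also $O(a^{-s})$. Lemma 5.1 and the bound on $g$ now give, for $a<1$,
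$$E\psi_a(x+\varepsilon_1)^2\lesssim a^{1-2\beta}(a+|x|)^{-(1-\beta)_+}.$$
If $\beta\le\frac12$, the right side is at most $(a+|x|)^{-\beta}$. Thus throughout Case A,
$$E\psi_a(x+\varepsilon_1)^2\lesssim a^{-\gamma}|x|^{-\nu},\qquad\nu=\bar\beta-\gamma\in[0,1).\tag{5.6}$$

*Step 3: Case A.* Fix a cell with $r\ge1$, and group its indices by $b=(a_i)_{i\in I}$. Expand $f$ by Taylor's formula in the coordinate with the smallest $b_i$, and use the vanishing moments of $\omega$. With (5.3) this gives
$$\Big|E\Big[\Phi_R(X_{I^c})\prod_{i\in I}\omega(X_i/b_i)\Big]\Big|\lesssim R^{d-r}|b|\,b_*^k.$$
Next, condition on $X$ and use the independence of the error coordinates, the bound $\tilde\Phi_R^2\lesssim|\tilde\Phi_R|$, (5.6) and Lemma 5.3. We obtain
$$E\Big[\tilde\Phi_R(Y_{I^c})^2\prod_{i\in I}\psi_{b_i}(Y_i)^2\Big]\lesssim|b|^{-\gamma}Tw^{-r\nu}.$$
By Lemma 5.2 and Minkowski's inequality, the rule (2.3) estimates $F_{I,R}$ with root mean squared error at most a constant times
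$$R^{d-r}h^{k+r}+\big(n^{-1}h^{-r\gamma}Tw^{-r\nu}\big)^{1/2}.\tag{5.7}$$
With the choice (2.2), both terms equal $TN^{-\theta_r}$, where $\theta_r=(k+r)/(2k+2r+r\gamma)$. A discarded cell costs $O(T)$ by (5.4). So in either event the error of the cell is at most a constant times
$$e(T)=T\min(1,N^{-\theta_r}).\tag{5.8}$$

For $r=d$ we have $T=1$ and $N=n$, so the error is $O(n^{-\theta_d})$. For $1\le r<d$ we have $N=nT^{1/\rho_r}$, and we sum (5.8) over $T=R^{-p}$, $R=1,2,4,\dots$.

- The terms with $T<n^{-\rho_r}$ add up to $O(n^{-\rho_r})$.
- The other terms equal $n^{-\theta_r}T^{1-\theta_r/\rho_r}$. If $\theta_r>\rho_r$, they too add up to $O(n^{-\rho_r})$.
- If $\theta_r\le\rho_r$, they add up to $O(n^{-\theta_r}\log n)$. This is $O(n^{-\theta_d})$, because $\theta_r$ is strictly decreasing in $r$.

The total error is $O(n^{-\theta_d}+n^{-\rho})$. By the choice of $\gamma$, this is $O(\delta_n)$.

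*Step 4: Case B.* The mean of $\hat F_n$ is $E\prod_i\{S(X_i/h)-S(X_i/(2M))\}$. Each factor is bounded, equals 1 on $[-M,-h]$ and vanishes on $[0,\infty)$. Since $f\lesssim1$, the bias is $O(M^{-p}+hM^{d-1})=O(1/n)$.

Put $\Psi=\sum_{h\le a<1}\psi_a$. By Lemma 5.1,
$$|\Psi(y)|\lesssim\sum_{h\le a<1}a^{-\beta}(1+|y|/a)^{-A}\lesssim(h+|y|)^{-\beta}(1+|y|)^{-1}.\tag{5.9}$$
Let $\ell_n=1$ if $\beta<\frac12$ and $\ell_n=\log n$ if $\beta=\frac12$. Then
$$E\Psi(x+\varepsilon_1)^2\lesssim\ell_n|x|^{-\beta}.$$
For $\beta<\frac12$ this follows from $\int|y|^{-2\beta}|y-x|^{\beta-1}dy=C|x|^{-\beta}$. For $\beta=\frac12$ it follows from (5.5).

The estimator is the sample average of $\sum_I\prod_{i\in I}\Psi(Y_i)\sum_{R\le M}\tilde\Phi_R(Y_{I^c})$. By (5.3), $(\sum_R\tilde\Phi_R)^2\lesssim\sum_R|\tilde\Phi_R|$. Apply Lemma 5.3 with $\nu=\beta$, and note that $Tw^{-r\beta}=T^{2-1/\rho_r}$ for $T=R^{-p}$. This gives
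$$n\operatorname{var}\hat F_n\lesssim\ell_n^d+\sum_{r=1}^{d-1}\ell_n^r\sum_{R\le M}R^{-p(2-1/\rho_r)}.$$
The inner sum is $O(1)$ if $\rho_r>\frac12$ and $O(\log n)$ if $\rho_r=\frac12$. In each case the variance is $O(\delta_n^2)$. $\square$

**PROOF OF THEOREM 2.** As $p\to\infty$, $1/\rho_r$ tends to $1+(\gamma+\nu)r/(k+r)$. This is less than $2+\gamma d/(k+d)=1/\theta$. So we can fix $p_1$ for which $\rho\ge\theta$. For $p>p_1$ the class is smaller and the rate is the same, so it suffices to treat $p\le p_1$.

Split the sample in two, and write $n$ for the size of each half. Let $\hat\pi_R$ be the empirical version of $\pi_R$ in the first half. Put
$$T_R=\pi_R+R^{-p_1}+n^{-1},\qquad\hat T_R=\hat\pi_R+R^{-p_1}+n^{-1}.$$
Apply the rule of Case A to the second half, with $\hat T_R$ in place of $T$.

Let $Q=\max(\hat T_R/T_R,T_R/\hat T_R)$. All moments of $Q$ are bounded uniformly in $R$, $n$ and $f$. Indeed, $Z=n\hat\pi_R$ is binomial, so $EZ^j\lesssim(1+n\pi_R)^j$ and $P(Z\le n\pi_R/2)\le e^{-n\pi_R/8}$.

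Fix a cell, and regard (5.8) as a function of $T$ through (2.2). The ratio $e(T)/T$ is nonincreasing. The function $e(T)$ is nondecreasing, because $TN^{-\theta_r}$ is proportional to $T$ raised to the power
$$1-\frac{k+r+r\gamma+r\nu}{2k+2r+r\gamma}>0.$$

By (5.4), $|F_{I,R}|+EW_R(X_{I^c})\lesssim T_R\le Q\hat T_R$. The factor $Tw^{-r\nu}$ in (5.7) is a power of $T$ with exponent in $(0,1]$. So, given the first half, the error of the cell is at most a constant times $Qe(\hat T_R)\le Q^2e(T_R)$. Its unconditional root mean squared error is therefore at most a constant times
$$e(T_R)\lesssim e(R^{-p})+n^{-1}.$$

Finally, $\hat T_R\le3$. So for $1\le r<d$ and a suitable constant $C$, every cell with $R>n^C$ is surely discarded, and costs $O(R^{-p})=O(e(R^{-p}))$. The terms $n^{-1}$ thus add only $O(n^{-1}\log n)$ to the sum computed in Step 3. $\square$

**PROOF OF THEOREM 3.** We use Wiener's lemma [Katznelson (2004), Chapter VIII]: if $u,v\in L_1$, $\hat u$ has compact support and $\hat v$ has no zeros, then $\hat u/\hat v$ is the Fourier transform of an integrable function. Hence $\kappa_h\in L_1$, and $\xi_h(y)=\int_y^\infty\kappa_h$ is bounded for each $h$.

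The difference $\xi_h-\xi_1$ is the inverse transform of $i\{\hat K_0(ht)-\hat K_0(t)\}/\{t\phi(t)\}$, which is supported in $\frac12\le|t|\le1/h$. Thus $\sup|\xi_h|\le\exp(Ch^{-\beta})$. For $C_0$ large, $\operatorname{var}\tilde F_n\le n^{-1/2}$, which is negligible.

The mean of $\tilde F_n$ is $E\prod_iS_0(X_i/h)$, where $S_0(x)=\int_x^\infty K_0$. The function $U(x)=S_0(x)-1\{x\le0\}$ decreases rapidly, and all its moments vanish. By Taylor's formula, $|\int U(x_j/h)f(x)\,dx_j|\lesssim h^{k+1}$ whatever the other coordinates. The bias equals
$$\sum_{j=1}^dE\Big[U(X_j/h)\prod_{i<j}S_0(X_i/h)\prod_{i>j}1\{X_i\le0\}\Big].$$
Split the $j$th term according to the coordinates other than $X_j$. The event that they all lie in $[-R,R]$ contributes $O(R^{d-1}h^{k+1})$. The event that one of them is below $-R$ contributes $O(\tau(R))$. On the remaining event one of them exceeds $R$, and the integrand is $O(h^{k+1})$. Take $R=R_n$. $\square$

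The lower bounds use pairs of densities, as in Fan (1991) and Donoho and Liu (1991). For functions $u$ and $v\ge0$ of any number of variables, put
$$\chi^2(u|v)=\int\frac{(u*g)^2}{v*g},$$
where $g$ acts on each variable and $0/0=0$. This quantity is nonincreasing in $v$ and multiplicative over tensor products. By the Cauchy–Schwarz inequality, $\chi^2(\sum u_j|\sum v_j)\le\sum\chi^2(u_j|v_j)$. Moreover,
$$\chi^2(u|v)\le\|u*g\|_1\qquad\text{if }|u|\le v.\tag{5.10}$$
Write $[u]_k$ for the Hölder seminorm that defines $\mathcal C_{k,B}$. If the derivatives of $u$ of each order $j\le m+1$ are $O(\lambda s^{-j})$, then $[u]_k\lesssim\lambda s^{-k}$.

**LEMMA 5.4.** *Let $u$ and $v$ be functions on $\mathbb R^d$, depending on $n$, with $|u|\le v$ and $\int u=0$. Suppose that*
$$[u]_k+[v]_k+\int v\lesssim1,\qquad\int_{\min x_i<-t}v\lesssim\tau(t)\ \ (t\ge1),\qquad\chi^2(u|v)\lesssim n^{-1}.$$
*Then $\mathcal R_n(\mathcal F(\tau))\gtrsim|\int_{(-\infty,0]^d}u|$.*

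**PROOF.** Let $f_*$ be a smooth density with compact support in $(0,\infty)^d$, dilated so that $[f_*]_k\le B/2$. For a small constant $c$, both $f_0=(1-c\int v)f_*+cv$ and $f_1=f_0+cu$ belong to $\mathcal F(\tau)$. The $\chi^2$-distance between the two laws of $Y$ is at most $c\chi^2(u|v)$. So the distance between the laws of the two samples is at most a constant $C$. Every test between them then has a maximal error probability of at least $e^{-C}/4$ [Tsybakov (2009), Theorem 2.2]. The two values of $F(0)$ differ by $c\int_{(-\infty,0]^d}u$, and the claim follows. $\square$

Let $H$ be smooth and supported in $[-\frac12,\frac12]$, with vanishing moments of order less than $L$ and $\int_{-\infty}^0H=1$. The $L$th derivative of a suitable bump function will do. Let $G\ge0$ be smooth and supported in $[-1,1]$, with $G\ge\sup|H|$ on $[-\frac12,\frac12]$. Put $H_a=a^{-1}H(\cdot/a)$ and $G_a=a^{-1}G(\cdot/a)$.

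**LEMMA 5.5.** *Under* (G), *for $0<a\le1$,*
$$\chi^2(H_a|G_a)\lesssim a^\beta,\qquad\chi^2(H_a|G)\lesssim a^{2\beta-1}.$$
*If $\beta=\frac12$, then $\chi^2(\sum_{j=1}^JH_{2^{-j}}|G)\lesssim J$.*

**PROOF.** By Lemma 5.1,
$$|H_a*g(y)|\lesssim a^{\beta-1}(1+|y|/a)^{-A}.\tag{5.11}$$
Together with (5.10), this gives the first bound.

By Parseval's identity, $\int(H_a*g)^2\gtrsim a^{2\beta-1}$. By (5.11), the part of this integral over $|y|>\frac18$ is of smaller order as $a\to0$. Hence $P(|\varepsilon_1|\le\frac14)>0$, and so $G*g\gtrsim1$ on $[-\frac14,\frac14]$. By (5.11), that interval contributes $O(a^{2\beta-1})$ to $\chi^2(H_a|G)$. Since $|H_a|\le G/a$, its complement contributes at most
$$a^{-1}\int_{|y|>1/4}|H_a*g|\lesssim a^{\beta+A-2}\le a^{2\beta}.$$

Now let $\beta=\frac12$. As in (5.9), $\sum_{j\le J}|H_{2^{-j}}*g(y)|\lesssim(2^{-J}+|y|)^{-1/2}$, so the interval contributes $O(J)$. By Minkowski's inequality, its complement contributes at most a constant times $(\sum_j2^{-j\beta})^2\lesssim1$. $\square$

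Below, $Z_R(z)=R^{-(d-r)}Z(z/R)$, where $Z$ is a smooth density supported in $[-1,-\frac12]^{d-r}$. Note that $\chi^2(Z_R|Z_R)=1$.

**PROOF OF THEOREM 4.** We apply Lemma 5.4 to four kinds of pairs.

*(i) The vertex.* Take $v=\prod_iG(x_i)$. The choice $u=n^{-1/2}\prod_iH(x_i)$ gives the bound $n^{-1/2}$. For $u=h^{k+d}\prod_iH_h(x_i)$ we have $|u|\le v$, $[u]_k\lesssim1$ and
$$\chi^2(u|v)\lesssim h^{2(k+d)+d(2\beta-1)}.$$
With $h=n^{-1/(2k+d+2d\beta)}$ we obtain the bound $h^{k+d}$. So $\mathcal R_n\gtrsim n^{-\theta}$ in all cases.

*(ii) Many scales at the vertex.* Let $\beta=\frac12$ and $J=\lfloor\log_2n/(2k+2d)\rfloor$. Keep the same $v$, and take
$$u=(nJ^d)^{-1/2}\prod_{i=1}^d\sum_{j=1}^JH_{2^{-j}}(x_i).$$
Then $[u]_k\lesssim n^{-1/2}2^{J(k+d)}\le1$, and $|u|\le n^{-1/2}2^{(J+1)d}v\le v$ for large $n$. By Lemma 5.5, $\chi^2(u|v)\lesssim1/n$. The integral of $u$ over the orthant is $(J^d/n)^{1/2}$.

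*(iii) A distant part of a face.* Let $1\le r<d$, $R\ge1$, $T=R^{-p}$ and $w=(T/R^{d-r})^{1/(k+r)}\le1$. With $z=(x_{r+1},\dots,x_d)$, put
$$u_R=TZ_R(z)\prod_{i\le r}H_w(x_i),\qquad v_R=TZ_R(z)\Big\{\prod_{i\le r}G_w(x_i)+\prod_{i\le r}G(x_i)\Big\}.$$
Then $|u_R|\le v_R$, and both seminorms are $O(TR^{-(d-r)}w^{-k-r})=O(1)$. The mass of $v_R$ is $O(R^{-p})$ and lies in $\{\min x_i\ge-R\}$, so the tail condition holds. Keeping either term of $v_R$ and using Lemma 5.5,
$$\chi^2(u_R|v_R)\lesssim T\min(w^\beta,w^{2\beta-1})^r=Tw^{r\bar\beta}=T^{1/\rho_r}.\tag{5.12}$$
The integral of $u_R$ over the orthant is $T$. Choosing $R$ so that $T=n^{-\rho_r}$ gives $\mathcal R_n\gtrsim n^{-\rho_r}$.

*(iv) Many distances along a face.* Suppose that $\rho_r=\frac12$. Put $J=\lfloor\log_4n/(2p)\rfloor$ and $\lambda=(nJ)^{-1/2}$. With sums over $R=4,4^2,\dots,4^J$, take
$$u=\sum_R\lambda R^pu_R,\qquad v=\sum_Rv_R.$$
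Since $\lambda R^p\le1$, we have $|u|\le v$. The summands have disjoint supports, so the seminorms remain $O(1)$. The mass and tail conditions follow by summing a geometric series. By (5.12),
$$\chi^2(u|v)\lesssim\sum_R\lambda^2R^{2p}R^{-2p}=1/n.$$
The integral of $u$ over the orthant is $J\lambda=(J/n)^{1/2}$.

These four bounds cover every case of (1.4). $\square$

**PROOF OF THEOREM 5.** In this proof, let $H$ be a real Schwartz function with $\int_{-\infty}^0H=1$ whose Fourier transform is supported in $1\le|t|\le2$. Such band-limited perturbations are taken from Fan (1991). For example, let $H=b'$, where $\hat b$ is an even nonnegative bump function on that set and $b(0)=1$. Let $G(x)=C(1+x^2)^{-A_0-1}$, with $C$ so large that $G\ge|H|$.

By the Cauchy–Schwarz inequality, Parseval's identity and the moment condition, for $h$ small and $M\ge1$,
$$\|H_h*g\|_1\lesssim M^{1/2}h^{-1/2}\exp(-ch^{-\beta})+M^{-q}.$$
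With $M=\exp(ch^{-\beta})$, the right side is $O(\exp(-c'h^{-\beta}))$ for some $c'>0$. This is $O(1/n)$ for $h=(c'/\log n)^{1/\beta}$.

Take $r=1$, $R=R_n$, $T=\tau(R_n)$ and
$$u=TH_h(x_1)Z_R(z),\qquad v=TG_h(x_1)Z_R(z).$$
By (2.5), the seminorms are $O(TR^{-(d-1)}h^{-k-1})=O(1)$. The mass of $v$ on $\{\min x_i<-t\}$ is at most a constant times $T1\{t\le R\}+t^{-A_0}\lesssim\tau(t)$. By (5.10), $\chi^2(u|v)\lesssim1/n$. Lemma 5.4 gives the bound $T$. $\square$

**PROOF OF THEOREM 6.** The constant estimator $\frac12$ has risk at most $\frac12$. For the converse, let $b$ be a smooth density supported in $[\frac12,1]$. With $r=1$, put
$$f_\pm(x)=w^{-1}b(\pm x_1/w)Z_R(z).$$
For each $w>0$, both densities belong to $\mathcal C_{k,B}$ once $R$ is large enough. Their cdf's satisfy $F_+(0)=0$ and $F_-(0)=1$.

Under both densities, $Y_1$ is independent of the other coordinates, whose law is the same. So the total variation distance between the laws of the two samples is at most
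$$\zeta=n\sup_{|s|\le2w}\|g(\cdot-s)-g\|_1.$$
Every estimator satisfies $E_+|\hat F|+E_-|\hat F-1|\ge1-\zeta$. Since $\zeta\to0$ as $w\to0$, the result follows. $\square$

**PROOF OF THEOREM 7.** Let $H$ and $G$ be as in Lemma 5.5, and put $h=n^{-1/\{2k+2+d(2\beta-1)\}}$. On the line, define
$$f^0=\Big(1-c\int G\Big)f_*+cG,\qquad f^1=f^0+ch^{k+1}H_h,$$
where $f_*$ is a smooth density with compact support in $(0,\infty)$. Let $f_0$ be the product of $d$ copies of $f^0$. Let $f_i$ be the same product with the $i$th factor replaced by $f^1$. If $f_*$ is sufficiently dilated and $c$ is small, then $f_0,\dots,f_d$ belong to $\mathcal F_p$ for all $n$. With $\lambda=\int_{-\infty}^0f^0>0$, their cdf's satisfy
$$F_0(0)=\lambda^d,\qquad F_i(0)=\lambda^d+c\lambda^{d-1}h^{k+1}.$$

Suppose that $\hat F=P_n\prod_i\xi_i(Y_i)$ has root mean squared error at most $c_1h^{k+1}$ at each of these densities, where $c_1\le c\lambda^{d-1}/4$. Put $\mu_i=E_0\xi_i(Y_i)$ and $\mu=\prod_i\mu_i$. Then $\mu\to\lambda^d$. Passing from $f_0$ to $f_i$ changes $\mu_i$ by
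$$\Delta_i=ch^{k+1}\int\xi_i\,(H_h*g),$$
and it changes the mean of $\hat F$ by $\mu\Delta_i/\mu_i$. The bounds on the two biases force $|\Delta_i/\mu_i|\gtrsim h^{k+1}$.

On the other hand, $f^0\ge cG$. The Cauchy–Schwarz inequality and Lemma 5.5 give
$$\Delta_i^2\lesssim h^{2k+2}\,h^{2\beta-1}\,E_0\xi_i(Y_i)^2.$$
Hence $E_0\xi_i(Y_i)^2/\mu_i^2\gtrsim h^{1-2\beta}$ for every $i$. The coordinates of $Y$ are independent under $f_0$, so
$$\operatorname{var}_0\hat F=\frac{\mu^2}n\Big\{\prod_{i=1}^d\frac{E_0\xi_i(Y_i)^2}{\mu_i^2}-1\Big\}\gtrsim\frac{h^{d(1-2\beta)}}n=h^{2k+2}.$$
The implied constant does not depend on $c_1$ or on the $\xi_i$. For $c_1$ small enough this is a contradiction. $\square$

## References

BELOMESTNY, D. and GOLDENSHLUGER, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* **49** 615–649.

CARROLL, R. J. and HALL, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83** 1184–1186.

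COMTE, F. and LACOUR, C. (2013). Anisotropic adaptive kernel deconvolution. *Ann. Inst. H. Poincaré Probab. Statist.* **49** 569–609.

DATTNER, I., GOLDENSHLUGER, A. and JUDITSKY, A. (2011). On deconvolution of distribution functions. *Ann. Statist.* **39** 2477–2501.

DATTNER, I. and REISER, B. (2013). Estimation of distribution functions in measurement error models. *J. Statist. Plann. Inference* **143** 479–493.

DATTNER, I., REIß, M. and TRABS, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. *Bernoulli* **22** 143–192.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

GOLDENSHLUGER, A. and LEPSKI, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159** 479–543.

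GRIEBEL, M. and KNAPEK, S. (2000). Optimized tensor-product approximation spaces. *Constr. Approx.* **16** 525–540.

HALL, P. and LAHIRI, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. *Ann. Statist.* **36** 2110–2134.

KATZNELSON, Y. (2004). *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge Univ. Press.

MASRY, E. (1991). Multivariate probability density deconvolution for stationary random processes. *IEEE Trans. Inform. Theory* **37** 1105–1115.

SÖHL, J. and TRABS, M. (2012). A uniform central limit theorem and efficiency for deconvolution estimators. *Electron. J. Stat.* **6** 2486–2518.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
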